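\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\algo}{\texttt{PLAN}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rad}{\mathfrak{R}_K}
\newcommand{\ind}{\mathbf{1}}
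\newcommand{\SubOpt}{\mathrm{SubOpt}}

\begin{document}

\title{Strategic MDPs with Algorithmic Instruments:\\ An Elementary Proof of the Suboptimality Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a strategic Markov decision process, a principal faces agents whose private types confound the rewards and transitions. Yu, Yang and Fan (2022) proposed the offline algorithm \algo{} for this model and bounded its suboptimality by the critical radii of general function classes. We give a short, self-contained proof of their theorem. The statistical analysis is reduced to one empirical process at one radius. The tail of that process follows from a one-variable inequality for the exponential function, applied once per sample. No concentration theorem is imported, and there is no peeling and no comparison of empirical with population norms. The full bound is recovered, with failure probability $\delta$ in place of $\delta+1/K$, where $K$ is the number of trajectories.
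\end{abstract}

\section{Introduction}

A principal who learns from past dealings with strategic agents has confounded data. An agent's hidden type affects both the features that the principal observes and the outcome that follows. \citet{YYF} model this situation by the strategic Markov decision process (MDP) and show that the principal's state and action form a valid instrument. Their algorithm \algo{} takes level sets of a minimax instrumental variable loss as confidence sets and plans against the worst model in them. Their main theorem \citep[\S5.1]{YYF} bounds the suboptimality of the resulting policy under partial coverage.

The hard part of the theorem is to show that each level set contains the truth and has small projected error. The original proof does this with three uniform deviation inequalities, each holding at all scales. They concern the noise times a test function, the empirical norm of a test function, and a product class. They are drawn from Lemma~11 of \citet{FS} and Theorem~14.1 of \citet{Wai}. Both results rest on Talagrand's concentration inequality, and the first also on peeling. The unbounded noise must first be truncated and recentered. We show that the theorem can be proved from first principles without this apparatus.

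\subsection*{Main Contributions}

The proof has two ingredients.

First, one event suffices. Let $c^2$ be the threshold of a level set. We keep the minimax objective in one piece and control it only for test functions of norm at most $c$. If its deviation there is at most $c^2/2$, then the level set contains the truth and has projected radius at most $5c/2$. This step is deterministic (Lemma~\ref{lem:level}).

Second, the probability of that event can be bounded directly. For a small centered process $X$ and any fixed shift $b$, we show that
\[
\log\EE\exp\Big(\sup_\theta\,(b_\theta+X_\theta)\Big)\le \sup_\theta\EE X_\theta^2+\EE\sup_\theta\,(b_\theta+2X_\theta).
\]
The reason is that $e^t$ has slope at most $2$ for $t\le\log 2$. Since $b$ is arbitrary, Jensen's inequality extends the bound to sums (Lemma~\ref{lem:exp}). Unbounded noise contributes one additive term. This argument does the work of Talagrand's inequality.

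Beyond this, the only tools from empirical process theory are symmetrization and contraction, whose short proofs are included.

\subsection{Related Work}

{\noindent\bf Minimax instrumental variable regression.}
The closest analysis, and the one that \citet{YYF} build on, is that of \citet{DLMS}. We take from these two papers the loss, the product class, and the idea of testing a candidate against a rescaled copy of its projected error. \citet{Kal} adapt the analysis of \citet{DLMS} to negative controls, and the recent work of \citet{Shen} still relies on the inequality of \citet{FS}. Related confidence sets appear in \citet{Chen} for confounded bandits and in \citet{Hu}, who treat an online strategic model by martingale methods. We know of no earlier proof of the critical-radius bound that avoids a general concentration theorem for suprema.

\medskip
{\noindent\bf Concentration of suprema.}
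For bounded classes, Lemma~\ref{lem:exp} is a form of the inequality of \citet{Tal} with a factor $2$ on the mean, so its conclusion is not new. That inequality has proofs by the entropy method \citep{Led,Mas,Bou} and by reduction to concentration on the discrete cube \citep{Pan}. \citet{Ada} covers unbounded classes by truncation. \citet{KRV} replace it with a bound for offset processes, obtained from an exponential Efron--Stein inequality. Our scheme, a one-variable comparison that holds for every shift and is then iterated, is an exponential analogue of the hypercontraction method of \citet{KS}. We have not seen this particular one-variable argument in print. Rescaling within a star-shaped class is standard \citep{BBM}.

\medskip
{\noindent\bf Pessimism in offline RL.}
The passage from confidence sets to suboptimality uses pessimism \citep{JYW,US} and the simulation lemma \citep{KeS}. In this part we follow \citet{YYF} and claim no new idea.

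\subsection{Notation}
Let $[N]=\{1,\dots,N\}$. For a function $q$ of one observation, $Pq$ is its mean under the data distribution, $P_Kq$ is its average over the $K$ samples, and $\|q\|_2^2=Pq^2$. The Euclidean norm is $|\cdot|$. A class is star-shaped if it is closed under multiplication by $t\in[0,1]$, and symmetric if it is closed under negation. A variable $g$ is $\sigma$-subgaussian if $\EE e^{tg}\le e^{\sigma^2t^2/2}$ for all $t\in\RR$; such a variable is centered. As is customary, suprema are assumed measurable and the maximizing policies are assumed to exist.

\subsection{Roadmap}
Critical radii, the model and the algorithm are recalled in \S\ref{sec:pre}, \S\ref{sec:set} and \S\ref{sec:alg}. The results are stated in \S\ref{sec:res}. Appendix~\ref{app:main} proves the main theorem. Appendix~\ref{app:mis} extends it to misspecified classes, and Appendix~\ref{app:aux} records the textbook facts that we use.

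\section{Preliminaries}\label{sec:pre}

Let $v_1,\dots,v_K$ be i.i.d.\ observations and let $\varepsilon_1,\dots,\varepsilon_K$ be independent uniform signs.

\begin{definition}[Critical Radius]
For a class $\cH$ with values in $[-D,D]$, put
\[
\Rad(s,\cH)=\EE\sup_{q\in\cH,\ \|q\|_2\le s}\Big|\frac1K\sum_{k=1}^K\varepsilon_kq(v_k)\Big|.
\]
Its critical radius is the smallest $s>0$ with $\Rad(s,\cH)\le s^2/D$.
\end{definition}

Our classes have $D=L$ or $D=2L^2$ for a fixed $L>0$. In both cases $1/D\le\kappa:=\max\{1,L^{-2}\}$. For star-shaped $\cH$, rescaling shows that $\Rad(s,\cH)/s$ is nonincreasing. So any upper bound $\delta_0$ on the critical radius satisfies
\begin{equation}\label{eq:crit}
\Rad(s,\cH)\le\kappa\,\delta_0\,s\qquad\text{for all }s\ge\delta_0 .
\end{equation}

\section{Problem Setting}\label{sec:set}

\subsection{Model Formulation}

\begin{definition}[Strategic MDP; \citealp{YYF}]
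States lie in $\RR^{d_1}$, and $s_1$ has a fixed law. At stage $h\in[H]$ the principal chooses an action $a_h$. An agent arrives with a private type $i_h$, drawn independently of everything before. The agent's best response generates an observation $o_h\sim F_h(\cdot\mid s_h,a_h,i_h)$. With $x_h=(s_h,a_h,o_h)$,
\begin{align*}
r_h&=R_h^*(x_h)+g_h, & g_h&=f_{1h}(i_h)+w_h,\\
s_{h+1}&=G_h^*(x_h)+\xi_h, & \xi_h&=f_{2h}(i_h)+\eta_h .
\end{align*}
The noises $w_h$ and $\eta_h\sim N(0,\sigma_0^2I)$ are independent of all earlier variables, including $i_h$ and $o_h$.
\end{definition}

The instrument is $z_h=(s_h,a_h)$. The errors $g_h$ and $\xi_h$ are independent of $z_h$, though in general not of $x_h$. Known embeddings of $x_h$ and $z_h$ can be absorbed into the function classes.

\subsection{Offline Data Collection}
The data are $K$ i.i.d.\ trajectories, generated by a possibly history-dependent policy and an unknown population of agents. Types are not recorded. Under the data distribution, $g_h$ and each coordinate of $\xi_h$ are $\sigma$-subgaussian.

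\subsection{Evaluation (Planning)}
Policies are evaluated on a target population, for which the type distributions and $F_h,f_{1h},f_{2h}$ are known. These may differ from the ones that generated the data. For a model $M=(R_h,G_h)_{h\in[H]}$ and a Markov policy $\pi$, let $J(M,\pi)$ be the expected total reward on the target population when $M$ replaces $M^*=(R_h^*,G_h^*)_{h\in[H]}$. With $\pi^*$ a maximizer of $J(M^*,\cdot)$, put
\[
\SubOpt(\pi)=J(M^*,\pi^*)-J(M^*,\pi).
\]
We write $\EE^\pi$ for expectation under $M^*$, $\pi$ and the target population.

\section{The \algo{} Algorithm}\label{sec:alg}

The algorithm solves several regression problems of the same form,
\begin{equation}\label{eq:reg}
y=m^*(x)+g,\qquad g\text{ is $\sigma$-subgaussian and independent of }z .
\end{equation}
Here $(x,z)=(x_h,z_h)$. The \emph{reward regression} of stage $h$ has $(y,m^*)=(r_h,R_h^*)$. Its $d_1$ \emph{transition regressions} have $(y,m^*)=(s_{h+1,j},G_{h,j}^*)$ for $j\in[d_1]$.

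Each regression has a class $\MM$ of candidate functions of $x$ and a deterministic threshold $c$, written $c_{r,h}$ for rewards and $c_{G,h}$ for transitions. Given a class $\cF$ of test functions of $z$, define
\[
\ell_{m,f}=\big(y-m(x)\big)f(z)-\tfrac12f(z)^2,\qquad \cL_K(m)=\sup_{f\in\cF}P_K\ell_{m,f},
\]
and the confidence set
\[
\cC=\Big\{m\in\MM:\ \cL_K(m)\le\inf_{m'\in\MM}\cL_K(m')+c^2\Big\}.
\]
Let $\cM$ consist of the models whose components $R_h$ and $G_{h,j}$ all lie in their confidence sets. \algo{} returns a Markov policy $\hat\pi$ that maximizes
\[
\hat J(\pi)=\inf_{M\in\cM}J(M,\pi).
\]

\section{Theoretical Results}\label{sec:res}

\subsection{Suboptimality under Well-Specified Function Classes}

Let $\TT u(z)=\EE[u(x)\mid z]$ under the data distribution. The following are the three assumptions of \citet{YYF}. Each is imposed on every regression \eqref{eq:reg}.

\begin{assumption}[Partial Coverage]\label{as:cov}
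For all $m\in\cC$, $\ \EE^{\pi^*}[(m-m^*)^2(x_h)]\le C_{\pi^*}^2\|m-m^*\|_2^2$.
\end{assumption}

\begin{assumption}[Ill-Posedness]\label{as:ill}
For all $m\in\cC$, $\ \|m-m^*\|_2\le\tau\|\TT(m-m^*)\|_2$. Here $\tau=\tau_{r,h}$ for rewards and $\tau=\tau_{G,h}$ for transitions, and both may depend on $K$.
\end{assumption}

\begin{assumption}[Function Classes]\label{as:cls}
(i) The functions in $\MM$ and $\cF$ take values in $[-L,L]$, and $\cF$ is symmetric and star-shaped. (ii) We have $m^*\in\MM$, and $\TT(m-m^*)\in\cF$ for all $m\in\MM$.
\end{assumption}

Each regression has a star-shaped product class
\begin{equation}\label{eq:Q}
\cQ=\big\{t\,(m-m^*)(x)\,\TT(m-m^*)(z):\ m\in\MM,\ t\in[0,1]\big\}.
\end{equation}
Let $\delta_{\cR,h}$ bound the critical radii of $\cF$ and $\cQ$ for the reward regression of stage $h$. Let $\delta_{\cG,h}$ do so for all its transition regressions. Put
\begin{align*}
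\delta_{\cR,h,\delta}&=\delta_{\cR,h}+\sqrt{\log(H/\delta)/K}, &
\delta_{\cG,h,\delta}&=\delta_{\cG,h}+\sqrt{\log(d_1H/\delta)/K},\\
B&=L+\sigma\sqrt{2\log(2K)}, &
L_{K,d}&=L+\sigma\sqrt{(\log H+1)\log(Kd)} .
\end{align*}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:cov}--\ref{as:cls} hold, let $0<\delta\le1-1/K$, and suppose that
\begin{equation}\label{eq:thr}
c_{r,h}\ge128\kappa B\,\delta_{\cR,h,\delta},\qquad c_{G,h}\ge128\kappa B\,\delta_{\cG,h,\delta}.
\end{equation}
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\SubOpt(\hat\pi)\le\frac52\,C_{\pi^*}\Bigg[\frac{L}{\sigma_0}H\sqrt{d_1}\sum_{h=1}^{H-1}\tau_{G,h}\,c_{G,h}+\sum_{h=1}^H\tau_{r,h}\,c_{r,h}\Bigg].
\end{equation}
In particular, the thresholds $c_{r,h}=CL_{K,1}\delta_{\cR,h,\delta}$ and $c_{G,h}=CL_{K,d_1}\delta_{\cG,h,\delta}$, for any constant $C\ge256\kappa$, give
\begin{equation}\label{eq:orig}
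\SubOpt(\hat\pi)\lesssim C_{\pi^*}\Bigg[H\sum_{h=1}^H\tau_{G,h}\sqrt{d_1}\,L_{K,d_1}\delta_{\cG,h,\delta}+\sum_{h=1}^H\tau_{r,h}\,L_{K,1}\delta_{\cR,h,\delta}\Bigg],
\end{equation}
with implied constant $\frac52C\max\{1,L/\sigma_0\}$.
\end{theorem}

Inequality \eqref{eq:orig} is the main theorem of \citet{YYF}. They assert it with probability $1-\delta-1/K$, which is vacuous for $\delta>1-1/K$. The range of $\delta$ above therefore loses nothing.

\begin{remark}[Conventions]
We have made three conventions of \citet{YYF} explicit.
\begin{itemize}
\item Their thresholds carry the factors $L_{K,1}$ and $L_{K,d_1}$ in their proof (Appendix~C there), although their main text leaves these factors out. We use the thresholds of their proof.
\item Their $\lesssim$ absorbs constants depending on $L$ and $\sigma_0$. This happens, for example, where value functions are bounded by $H$ and where the total variation distance of two Gaussians is bounded by the distance of their means.
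\item They write $\sigma$ for both $\sigma$ and $\sigma_0$. They state the subgaussian condition for $g_h$ and use it also for the coordinates of $\xi_h$.
\end{itemize}
\end{remark}

\subsection{Suboptimality under Misspecified Function Classes}

The same lemmas cover the misspecified setting of \citet[\S5.2]{YYF}. This extension is not needed for Theorem~\ref{thm:main}.

\begin{assumption}[Approximation Errors]\label{as:mis}
In each regression, some $m^0\in\MM$ satisfies $\|m^0-m^*\|_\infty\le\alpha$. For every $m\in\MM$, some $f_m\in\cF$ satisfies $\|f_m-\TT(m^0-m)\|_2\le\beta$. The errors $\alpha$ and $\beta$ are indexed like $c$ and $\tau$.
\end{assumption}

\begin{theorem}\label{thm:mis}
Replace Assumption~\ref{as:cls}(ii) by Assumption~\ref{as:mis}, replace $m^*$ by $m^0$ in Assumptions~\ref{as:cov} and~\ref{as:ill}, and replace \eqref{eq:Q} by $\cQ=\{t(m^0-m)f_m:m\in\MM,\ t\in[0,1]\}$. Let $0<\delta\le1-1/K$. Let each threshold be at least $2\alpha$ and at least twice its bound in \eqref{eq:thr}. Then, with probability at least $1-\delta$,
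\[
\SubOpt(\hat\pi)\le\frac{L}{\sigma_0}H\sqrt{d_1}\sum_{h=1}^{H-1}E_{G,h}+\sum_{h=1}^HE_{r,h},
\]
where $E=C_{\pi^*}\tau(7c+2\beta)+2\alpha$ with the corresponding indices.
\end{theorem}

The terms $\alpha^2/\delta_{\cR,h,\delta}$ and $\alpha^2/\delta_{\cG,h,\delta}$ of the original bound do not arise.

\section{Conclusion}

The guarantee for \algo{} follows from one deviation event per regression, and that event can be controlled by an elementary comparison of exponential moments. Lemmas~\ref{lem:level} and~\ref{lem:tail} concern only the regression \eqref{eq:reg}, so they apply to minimax instrumental variable estimation outside reinforcement learning as well. The proof of Lemma~\ref{lem:exp} exchanges two expectations and so needs independent trajectories. It does not cover adaptively collected data.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We state three lemmas, deduce the theorem, and then prove the lemmas. Fix one regression \eqref{eq:reg} with threshold $c>0$, and define
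\[
\Theta=\big\{(m,f)\in\MM\times\cF:\ \|f\|_2\le c,\ (m^*-m)f\in\cQ\big\},\qquad
Z=\sup_{(m,f)\in\Theta}\big|(P_K-P)\ell_{m,f}\big| .
\]
This is the only random quantity that we need to control.

\begin{lemma}\label{lem:level}
If $Z\le c^2/2$, then $\cL_K(m^*)\le c^2/2$, $\ m^*\in\cC$, and $\|\TT(m-m^*)\|_2\le5c/2$ for all $m\in\cC$.
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\delta_0$ bound the critical radii of $\cF$ and $\cQ$. If $c\ge128\kappa B\delta_0$, then
\[
\PP\big(Z>c^2/2\big)\le\exp\Big(\frac1K-\frac{Kc^2}{288B^2}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:sim}
For every Markov policy $\pi$ and every model $M$ with $|R_h|\le L$ for all $h$,
\[
|J(M^*,\pi)-J(M,\pi)|\le\sum_{h=1}^H\EE^\pi\big|(R_h-R_h^*)(x_h)\big|+\frac{HL}{\sigma_0}\sum_{h=1}^{H-1}\EE^\pi\big|(G_h-G_h^*)(x_h)\big| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The last transition $G_H$ does not affect $J$, so we ignore it. Note that $e^{1/K}\delta\le1$. By \eqref{eq:thr} and Lemma~\ref{lem:tail}, the event $Z>c^2/2$ has probability at most $e^{1/K}(\delta/H)^2\le\delta/H^2$ for a reward regression. Likewise it has probability at most $\delta/(d_1H)^2$ for a transition regression. These probabilities sum to at most $\delta(2H-1)/H^2\le\delta$. Suppose that none of the events occurs.

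By Lemma~\ref{lem:level}, every confidence set contains its true function, so $\hat J\le J(M^*,\cdot)$. Since $\hat\pi$ maximizes $\hat J$,
\begin{equation}\label{eq:pess}
\SubOpt(\hat\pi)\le J(M^*,\pi^*)-\hat J(\hat\pi)\le\sup_{M\in\cM}\big\{J(M^*,\pi^*)-J(M,\pi^*)\big\}.
\end{equation}
By Assumptions~\ref{as:cov} and~\ref{as:ill} and Lemma~\ref{lem:level}, each component $m$ of a model in $\cM$ satisfies
\[
\big(\EE^{\pi^*}[(m-m^*)^2(x_h)]\big)^{1/2}\le\tfrac52C_{\pi^*}\tau c .
\]
Lemma~\ref{lem:sim} and the Cauchy--Schwarz inequality now turn \eqref{eq:pess} into \eqref{eq:main}. Finally, the range of $\delta$ forces $K\ge2$, so $B\le2L_{K,1}\le2L_{K,d_1}$. Hence the particular thresholds satisfy \eqref{eq:thr}, and \eqref{eq:orig} follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:level}}\label{sub:level}

\begin{proof}
Write $u=m^*-m$. Since $\EE[g\mid z]=0$,
\begin{equation}\label{eq:mean}
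\ell_{m,f}=gf-\tfrac12f^2+uf,\qquad P\ell_{m,f}=P(f\,\TT u)-\tfrac12\|f\|_2^2 .
\end{equation}

Let $f\in\cF$. If $\|f\|_2\le c$, then $(m^*,f)\in\Theta$ because $0\in\cQ$, and so
\[
P_K\ell_{m^*,f}\le\tfrac12\big(c^2-\|f\|_2^2\big).
\]
If $\|f\|_2>c$, apply this to $tf$ with $t=c/\|f\|_2<1$. Pointwise $t\,\ell_{m^*,f}\le\ell_{m^*,tf}$, so $P_K\ell_{m^*,f}\le0$. Thus $\cL_K(m^*)\le c^2/2$. Also $\cL_K\ge0$ because $0\in\cF$. Therefore $m^*\in\cC$.

Now let $m\in\cC$, so that $\cL_K(m)\le\cL_K(m^*)+c^2\le3c^2/2$. We may assume $\|\TT u\|_2>c$. Put $f=c\,\TT u/\|\TT u\|_2$. Then $(m,f)\in\Theta$ by Assumption~\ref{as:cls} and \eqref{eq:Q}, and
\[
\tfrac32c^2\ge P_K\ell_{m,f}\ge P\ell_{m,f}-\tfrac12c^2=c\,\|\TT u\|_2-c^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:tail}}

We begin with the comparison that replaces Talagrand's inequality.

\begin{lemma}\label{lem:exp}
Let $X=(X_\theta)_\theta$ be a process with $\EE X_\theta=0$, $\EE X_\theta^2\le v$ and $|X_\theta|\le U$ for all $\theta$, where $U$ is a random variable with $\EE e^U<\infty$. Let $X^1,\dots,X^K$ be independent copies of $X$, and let $W=\sup_\theta\sum_kX_\theta^k$. Then
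\[
\log\EE e^W\le2\,\EE W+K\nu,\qquad\text{where }\ \nu=v+\EE\big[e^U\ind\{U>\log2\}\big].
\]
\end{lemma}

\begin{proof}
For a bounded family $b=(b_\theta)$, write $\Phi(b)=\sup_\theta b_\theta$.

\emph{One summand.} We claim that, for every such $b$,
\begin{equation}\label{eq:one}
\log\EE e^{\Phi(b+X)}\le\nu+\EE\Phi(b+2X).
\end{equation}
Both sides are $1$-Lipschitz in $b$ for the supremum norm, so we may assume that $\Phi(b)$ is attained at some $\theta_0$. Subtracting a constant, we may assume $b\le0=b_{\theta_0}$. Put $Y=X_{\theta_0}$ and $S=\Phi(b+X)$. Then
\[
Y\le S\le U,\qquad 2S=\Phi(2b+2X)\le\Phi(b+2X).
\]
If $U\le\log2$, the exponential has slope at most $2$ on $[Y,S]$, and $e^Y\le1+Y+Y^2$. Hence, in all cases,
\[
e^S\le(1+Y+Y^2)+2(S-Y)+e^U\ind\{U>\log2\},
\]
since the first two terms on the right are never negative. Taking expectations gives $\EE e^S\le1+\nu+\EE\Phi(b+2X)$. Now \eqref{eq:one} follows from $\log t\le t-1$.

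\emph{Induction.} We show that $\log\EE e^{\Phi(b+\Sigma_n)}\le n\nu+\EE\Phi(b+2\Sigma_n)$ for all $b$, where $\Sigma_n=X^1+\dots+X^n$. This is trivial for $n=0$. For $n\ge1$, write $\Sigma=\Sigma_{n-1}$ and $X=X^n$. Then
\begin{align*}
\log\EE e^{\Phi(b+\Sigma+X)}
&\le(n-1)\nu+\log\EE_X\,e^{\EE_\Sigma\Phi(b+2\Sigma+X)}\\
&\le(n-1)\nu+\EE_\Sigma\log\EE_X\,e^{\Phi(b+2\Sigma+X)}\\
&\le n\nu+\EE\Phi(b+2\Sigma+2X).
\end{align*}
The first line is the induction hypothesis with shift $b+X$. The third is \eqref{eq:one} with shift $b+2\Sigma$. For the second, let $A=\Phi(b+2\Sigma+X)$ and $a=\log\EE_Xe^A$; Jensen's inequality gives $\EE_Xe^{\EE_\Sigma(A-a)}\le\EE_\Sigma\EE_Xe^{A-a}=1$. Taking $n=K$ and $b=0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
\emph{The mean.} Symmetrize by Lemma~\ref{lem:aux}(a), and split $\ell_{m,f}$ as in \eqref{eq:mean} into $gf-f^2/2$ and $uf$. The maps $t\mapsto g_kt-t^2/2$ are $\Lambda$-Lipschitz on $[-L,L]$, where $\Lambda=L+\max_k|g_k|$. This $\Lambda$ is independent of the instruments, and $\EE\Lambda\le B$ by Lemma~\ref{lem:aux}(c). On $\Theta$, the function $uf$ lies in $\cQ$ and has norm at most $2Lc$. So Lemma~\ref{lem:aux}(b) and \eqref{eq:crit} give
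\[
\EE Z\le4B\,\Rad(c,\cF)+2\,\Rad(2Lc,\cQ)\le8\kappa B\delta_0c\le c^2/16 .
\]
Here \eqref{eq:crit} applies because $c\ge\kappa L\delta_0$ implies that $c$ and $2Lc$ are both at least $\delta_0$.

\emph{The tail.} Let $\lambda=1/(72B^2)$. We apply Lemma~\ref{lem:exp} to the family $\pm\lambda(\ell_{m,f}-P\ell_{m,f})$, $(m,f)\in\Theta$, for which $W=\lambda KZ$. By \eqref{eq:mean}, $|\ell_{m,f}|\le(|g|+3L)|f|$ and $|P\ell_{m,f}|\le3L^2$. Independence of $g$ and $z$ gives $P\ell_{m,f}^2\le(\sigma+3L)^2c^2\le9B^2c^2$. Since $L\le B$, we may take
\[
v=9\lambda^2B^2c^2=\frac{\lambda c^2}{8},\qquad U=\frac{|g|}{72B}+\frac1{12}.
\]
As $g$ is $\sigma$-subgaussian and $B\ge\sigma\sqrt{2\log(2K)}\ge\sigma$,
\[
\EE e^{2U}\le2e^{1/6+1/2592}\le3,\qquad \PP(U>\log2)\le\PP(|g|>2B)\le2(2K)^{-4}.
\]
By Cauchy--Schwarz, $\nu\le v+K^{-2}$. Lemma~\ref{lem:exp} therefore yields
\[
\log\EE e^{\lambda KZ}\le2\lambda K\,\EE Z+\frac{\lambda Kc^2}{8}+\frac1K\le\frac{\lambda Kc^2}{4}+\frac1K .
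\]
Markov's inequality gives $\PP(Z>c^2/2)\le\exp(1/K-\lambda Kc^2/4)$, as claimed.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sim}}

\begin{proof}
The terms $g_h$ add the same constant to every $J(M,\pi)$, so we drop them. Let $V_h$ be the value function of $\pi$ in $M$. Then $|V_h|\le HL$ and $V_{H+1}=0$. Given $s_h$, the pair $(x_h,\xi_h)$ has the same law in $M$ and in $M^*$. The Bellman equation thus gives
\[
\EE^\pi V_h(s_h)=\EE^\pi\big[R_h(x_h)+V_{h+1}(G_h(x_h)+\xi_h)\big].
\]
Telescoping,
\begin{align*}
J(M^*,\pi)-J(M,\pi)&=\sum_{h=1}^H\EE^\pi\big[R_h^*(x_h)+V_{h+1}(s_{h+1})-V_h(s_h)\big]\\
&=\sum_{h=1}^H\EE^\pi\big[(R_h^*-R_h)(x_h)+V_{h+1}(G_h^*(x_h)+\xi_h)-V_{h+1}(G_h(x_h)+\xi_h)\big].
\end{align*}
The derivative of the $N(0,\sigma_0^2I)$ density along a unit vector has $L^1$ norm $\EE|N(0,1)|/\sigma_0\le1/\sigma_0$. So $\mu\mapsto\EE V_{h+1}(\mu+\eta_h)$ is $(HL/\sigma_0)$-Lipschitz. Conditioning on $(x_h,i_h)$ finishes the proof.
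\end{proof}

\section{Proof of Theorem \ref{thm:mis}}\label{app:mis}

\begin{proof}
Fix a regression and let $\varrho=c/2\ge\alpha$. Define $\ell'$, $\cL_K'$, $\Theta'$ and $Z'$ as before, but with response $y'=m^0(x)+g$, true function $m^0$, radius $\varrho$ and the new class $\cQ$. The proof of Lemma~\ref{lem:tail} and the bound on $\cL_K(m^*)$ in \S\ref{sub:level} are valid for any star-shaped $\cQ$, and neither uses $\TT(m-m^*)\in\cF$. By the union bound of Appendix~\ref{app:main}, with probability at least $1-\delta$, all regressions that affect $J$ have $Z'\le\varrho^2/2$ and $\cL_K'(m^0)\le\varrho^2/2$.

Since $|y-y'|\le\alpha$ and $\alpha|f|\le\alpha^2+f^2/4$, we have $\ell_{m,f}\le\alpha^2+2\ell'_{m,f/2}$. The same holds with $\ell$ and $\ell'$ exchanged. Hence
\[
\cL_K\le\varrho^2+2\cL_K',\qquad \cL_K'\le\varrho^2+2\cL_K .
\]
So $\cL_K(m^0)\le2\varrho^2$ and $m^0\in\cC$. Every $m\in\cC$ has $\cL_K(m)\le6\varrho^2$, and thus $\cL_K'(m)\le13\varrho^2$. If $\|f_m\|_2>\varrho$, then $(m,\varrho f_m/\|f_m\|_2)\in\Theta'$, and \eqref{eq:mean} gives
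\[
13\varrho^2\ge\varrho\,(\|f_m\|_2-\beta)-\varrho^2 .
\]
In either case $\|f_m\|_2\le14\varrho+\beta$, so $\|\TT(m-m^0)\|_2\le7c+2\beta$. Therefore
\begin{equation}\label{eq:mis}
\big(\EE^{\pi^*}[(m-m^*)^2(x_h)]\big)^{1/2}\le C_{\pi^*}\tau(7c+2\beta)+\alpha .
\end{equation}

Let $M^0$ be the model with components $m^0$. Then $\hat J(\pi^*)\le\hat J(\hat\pi)\le J(M^0,\hat\pi)$, so
\[
\SubOpt(\hat\pi)\le\sup_{M\in\cM}\big\{J(M^*,\pi^*)-J(M,\pi^*)\big\}+\big\{J(M^0,\hat\pi)-J(M^*,\hat\pi)\big\}.
\]
Apply Lemma~\ref{lem:sim} to both terms, using \eqref{eq:mis} for the first and $\|m^0-m^*\|_\infty\le\alpha$ for the second.
\end{proof}

\section{Auxiliary Lemma}\label{app:aux}

These facts and their proofs are classical; see \citet{LT} and \citet{Wai}.

\begin{lemma}\label{lem:aux}
\leavevmode
\begin{itemize}
\item[(a)] For a class of functions $q$ with an integrable envelope,
\[
\EE\sup_q|(P_K-P)q|\le2\,\EE\sup_q\Big|\frac1K\sum_k\varepsilon_kq(v_k)\Big|.
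\]
\item[(b)] Let $0\in A\subset[-L,L]^K$. If each $\varphi_k$ is $\Lambda$-Lipschitz on $[-L,L]$ and $\varphi_k(0)=0$, then
\[
\EE\sup_{a\in A}\Big|\sum_k\varepsilon_k\varphi_k(a_k)\Big|\le2\Lambda\,\EE\sup_{a\in A}\Big|\sum_k\varepsilon_ka_k\Big|.
\]
\item[(c)] If $g_1,\dots,g_K$ are $\sigma$-subgaussian, then $\EE g_k^2\le\sigma^2$, $\ \PP(|g_k|>t)\le2e^{-t^2/(2\sigma^2)}$ for $t>0$, and $\EE\max_k|g_k|\le\sigma\sqrt{2\log(2K)}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By Jensen's inequality, replacing $Pq$ by the average over an independent sample $(v_k')$ can only increase the left side. Exchanging $v_k$ with $v_k'$ preserves the joint law, so we may multiply each $q(v_k)-q(v_k')$ by $\varepsilon_k$. Then use the triangle inequality.

(b) For any bounded function $b$ on $A$ and any $a,a'\in A$,
\begin{align*}
b(a)+\varphi_k(a_k)+b(a')-\varphi_k(a_k')&\le b(a)+b(a')+\Lambda|a_k-a_k'|\\
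&\le\sup_{e\in A}\{b(e)+\Lambda e_k\}+\sup_{e\in A}\{b(e)-\Lambda e_k\}.
\end{align*}
Thus $\EE\sup_a\{b(a)+\varepsilon_k\varphi_k(a_k)\}\le\EE\sup_a\{b(a)+\varepsilon_k\Lambda a_k\}$. Applying this to each $k$ in turn, conditionally on the other signs, gives $\EE\sup_a\sum_k\varepsilon_k\varphi_k(a_k)\le\Lambda\,\EE\sup_a\sum_k\varepsilon_ka_k$. Since $0\in A$, the supremum of the absolute value is at most the sum of the two one-sided suprema, which have the same law.

(c) The first claim follows by expanding the moment generating function at $0$, and the second by Markov's inequality. For the third, Jensen's inequality gives $\exp(t\,\EE\max_k|g_k|)\le2Ke^{\sigma^2t^2/2}$ for $t>0$. Take $t=\sqrt{2\log(2K)}/\sigma$.
\end{proof}

\end{document}
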